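\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pyes}{p_{\mathrm{yes}}}
\newcommand{\pno}{p_{\mathrm{no}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Tails of Markov-modulated infinite-server networks]{Stationary tails of networks of Markov-modulated infinite-server queues}
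\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the tail of the stationary number of jobs $Q$ in an arbitrary set of queues of an open infinite-server network. Service requirements are exponential, and the arrival rates, server speeds and routing may all depend on an irreducible background Markov chain with $d$ states. We prove three results. First, the exponential decay rate of $\PP(Q\ge x)$ always exists and is given by a variational formula. It is finite exactly when the network contains a trap, a property that depends only on which rates vanish. Second, without a trap $\PP(Q\ge x)\le\exp(-x\log^{[d]}x+O(x))$, where $\log^{[d]}$ is the $d$-fold iterated logarithm, and for every $d$ some network attains this bound. Third, the finite decay rates of networks with rational parameters are precisely the positive upper semicomputable numbers, and all of them occur with $d=2$. The decay rate of one queue in such a network can thus be uncomputable, whereas that of the total population can always be computed.
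\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Jobs in a network of infinite-server queues do not interact. With Poisson input and deterministic rates, the number of jobs in any group of queues of an initially empty network is therefore Poisson distributed \cite{MW}. The probability that it exceeds a level $x$, which is the quantity needed for dimensioning, then decays like $\exp(-x\log x)$ whatever the structure of the network.

Real traffic often fluctuates more than this model allows, and a standard remedy is to let the rates depend on a background Markov chain. Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} study the general network of this kind, in which arrivals, server speeds and routing are all modulated. They observe that such a network can store information about the past of the background process in the positions of its jobs, and they use this to reduce other forms of modulation to it.

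The stationary distribution under modulation is known only implicitly. It is a Poisson mixture \cite{DAuria,CMW}, and its moments satisfy linear recursions \cite{OP,FMP}. More explicit information has come from scaling limits in which the arrival rates tend to infinity. For networks, \cite{JMDW} establishes a Gaussian limit. For a single queue, large deviations under such scalings are analyzed in \cite{BDKM,BDM}, and \cite{BCKM} treats rare-event simulation for related fluid networks.

These results do not say how heavy the tail of a given modulated network is. For a single queue there are just two possibilities. If in some background state jobs arrive but are not served, the tail is exponential, as for the interrupted queue in \cite{BX}. Otherwise it is of Poisson type. For one-dimensional chains with rates of power-law growth a classification of tails is available \cite{XHW}. We know of no such result for modulated networks, nor of a proof that their decay rate exists.

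Our goal is to find out which tails modulation can produce. Let $Q_K$ be the stationary number of jobs in a set $K$ of queues of an open network with exponential service requirements and $d$ background states. We prove the following.
\begin{itemize}
\item[$\circ$] The limit $\gamma_K=-\lim_{x\to\infty}x^{-1}\log\PP(Q_K\ge x)$ exists in $(0,\infty]$ and is given by a variational formula. It is finite if and only if the network has a \emph{trap}, which can be read off from the transition graphs (Theorem~\ref{thm:rate}).
\item[$\circ$] If there is no trap, then
\[
-\log\PP(Q_K\ge x)\ \ge\ x\,\underbrace{\log\log\cdots\log}_{d\text{ times}}\,x-O(x),
\]
and for every $d$ there is a network of $3d-2$ queues for which equality holds (Theorem~\ref{thm:gap}). So infinitely many types of tail lie between the exponential and the Poisson type, and each additional background state allows exactly one more logarithm.
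\item[$\circ$] For networks with rational rates, the finite values of $\gamma_K$ are exactly the positive numbers that an algorithm can approximate from above. All of them occur with $d=2$ and $K$ a single queue, so that $\gamma_K$ can be an uncomputable number. For the total population, in contrast, the decay rate can be computed (Theorem~\ref{thm:comp}).
\end{itemize}
The examples behind the last two results use modulated routing, and background states in which part of the network does not drain. They exploit the memory observed in \cite{JMDW}. All our asymptotics are logarithmic.

The upper bounds are proved by induction over the set of background states in use. For the first result we show that a long stay in such a set mixes the jobs within the groups of queues that they cannot leave. For the second we bound the Poisson parameter by a perpetuity whose increments come from smaller sets of states. A single step of this induction is close to the theory of perpetuities with thin tails of Goldie and Gr\"ubel \cite{GG}; see also \cite{HW}. The iterated logarithms arise from nesting these steps.

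The third result has several precedents. Gamarnik \cite{Gam} proved that computing large deviations rates is undecidable for constrained random walks and for related queueing systems, in which jobs do interact. Shevchenko, Liu and Liu \cite{SLL} transfer undecidability from matrix products to positive switched systems in continuous time with at least three modes. Semicomputable numbers are known to describe the entropies of multidimensional shifts of finite type \cite{HM}, and Douglas and Mghirbi realized them as capacities of finite-state channels (see the account in \cite{GNC}). Our Lemma~\ref{lem:test} is a variant of the construction of Freivalds \cite{Fre} and Condon and Lipton \cite{CL}, of which \cite{Rote} gives an exposition, and we claim no novelty for it. What we add is its realization by jobs that sample a two-state background process at random times, and the link with the stationary tail.

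Section~\ref{sec:model} introduces the network, its Poisson parameter, and traps. Section~\ref{sec:rate} states the results on the decay rate, and Section~\ref{sec:gap} the result on networks without a trap. Section~\ref{sec:proofs} contains the proofs.

\section{Model and preliminaries}
\label{sec:model}

We first define the network and express its stationary distribution through the time-reversed background process. We then define traps and give two examples.

\subsection{Definition of the network}
The background process $(J(t))_{t\in\mathbb R}$ is a stationary, irreducible Markov chain on $\cD=\{1,\dots,d\}$ with transition rates $q_{ij}$. We put $q_i=\sum_{j\ne i}q_{ij}$. The queues are indexed by $\cI=\{1,\dots,L\}$, and the index $0$ denotes the exit.

While $J$ is in state $i$, jobs arrive at queue $k$ according to a Poisson process of rate $\lambda_k(i)$, and each job in queue $k$ moves to $l\in\{0,\dots,L\}\setminus\{k\}$ at rate $\mu_{kl}(i)$. Given $J$, the jobs move independently. This is Model~I of \cite{JMDW}. As shown there, it also covers modulated and phase-type service requirements, with one physical queue represented by several queues. We therefore fix a nonempty set $K\subseteq\cI$ and study the total number of jobs in $K$.

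Let $\lambda(i)$ be the row vector of arrival rates. Let $M(i)$ be the $L\times L$ matrix with off-diagonal entries $\mu_{kl}(i)$ and diagonal entries $-\sum_{l\ne k}\mu_{kl}(i)$, where the sum includes $l=0$. We write $\one_C$ for the indicator column vector of $C\subseteq\cI$, and $\one=\one_{\cI}$. Inequalities between vectors are meant coordinatewise. We set $\lambda^*=\max_i\lambda(i)\one$ and $\mu^*=\max_{i,k}|M_{kk}(i)|$, and we let $\mu_*$ be the smallest positive $\mu_{kl}(i)$.

For $S\subseteq\cD$, an \emph{$S$-path} is a sequence $k_0,\dots,k_r$, with $r\ge0$, in which every step $k_{h-1}\to k_h$ has a positive rate in at least one state of $S$. The following assumption is in force throughout.

\begin{assumption}\label{as:open}
The network is open: $\lambda^*>0$, and from every queue there is a $\cD$-path to the exit.
\end{assumption}

\subsection{The Poisson parameter}
Let $(X(t))_{t\ge0}$ be the right-continuous version of $(J(-t))_{t\ge0}$. It is again an irreducible Markov chain, and it leaves state $i$ at rate $q_i$. We write $\PP_i$ and $\EE_i$ when conditioning on $X(0)=i$, and $\tau_S$ for the first time at which $X$ is outside $S$.

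For $t\ge r\ge0$, let $P(t,r)_{kl}$ be the probability, given $J$, that a job in queue $k$ at time $-t$ is in queue $l$ at time $-r$. These substochastic matrices satisfy $\partial_tP(t,r)=M(X(t))P(t,r)$ and $P(t,0)=P(t,r)P(r,0)$. For $v\in[0,1]^L$ define
\[
Y_t(v)=\int_0^t\lambda(X(r))\,P(r,0)\,v\,\dd r .
\]
This quantity is linear and nondecreasing in $v$, and $Y_t(v)\le\lambda^*t$. With $\vartheta_t$ the time shift of $X$,
\begin{equation}\label{eq:cocycle}
Y_{t+r}(v)=Y_t(v)+\big(Y_r(u)\circ\vartheta_t\big)\big|_{u=P(t,0)v}.
\end{equation}

The variable $\Phi=Y_\infty(\one_K)$ is almost surely finite, by Lemma~\ref{lem:forget} below. By Poisson thinning, the stationary number $Q_K$ of jobs in $K$ is, given $J$, Poisson distributed with mean $\Phi$; cf.\ \cite{MW,CMW}. Hence, for integers $x\ge1$ and all $s,y>0$,
\begin{equation}\label{eq:mixed}
\PP(\Phi\ge y)\,e^{-y}\frac{y^x}{x!}\ \le\ \PP(Q_K\ge x)\ \le\ (1+s)^{-x}\,\EE e^{s\Phi}.
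\end{equation}

\subsection{Traps}
A nonempty set $S\subseteq\cD$ is \emph{strongly connected} if $J$ can pass from any state of $S$ to any other without leaving $S$. This includes all singletons, and it is equivalent to the same property for $X$. A nonempty set $C\subseteq\cI$ is \emph{$S$-closed} if no $S$-path leads from $C$ to the exit or to a queue outside $C$.

The minimal $S$-closed sets are called \emph{$S$-classes}. They are disjoint, and any two queues of one class are joined by an $S$-path. From every queue some $S$-path leads to an $S$-class or to the exit. By Assumption~\ref{as:open} there are no $\cD$-classes.

\begin{definition}\label{def:trap}
A \emph{trap for $K$} consists of a strongly connected set $S\subseteq\cD$ and an $S$-closed set $C\subseteq\cI$ such that
\begin{itemize}
\item[$\circ$] some $S$-path leads to $C$ from a queue $k$ with $\lambda_k(i)>0$ for some $i\in S$;
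\item[$\circ$] from every queue of $C$ some $\cD$-path leads to $K$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:single}
Let $L=1$. There is a trap if and only if $\lambda_1(i)>0=\mu_{10}(i)$ for some $i$. Otherwise $\lambda_1(i)\le\rho\,\mu_{10}(i)$ for a constant $\rho$ and all $i$, so that $\Phi\le\rho$. Then \eqref{eq:mixed} gives $-\log\PP(Q_K\ge x)=x\log x+O(x)$. \hfill$\Diamond$
\end{example}

\begin{example}\label{ex:cascade}
Let $d\ge1$ and $q_{ij}=1$ for all $i\ne j$. The \emph{cascade network} has one queue $b_1$ at level $1$, and three queues $a_j,m_j,b_j$ at each level $j=2,\dots,d$. The following transitions have rate $1$, and all others have rate $0$.
\begin{itemize}
\item[$\circ$] In state $1$: arrivals to $b_1$; the move $b_1\to0$; and, for all $j\ge2$, the moves $b_j\to a_j$ and $m_j\to0$.
\item[$\circ$] In state $j\ge2$: the moves $b_{j-1}\to b_j$, $a_j\to m_j$ and $m_j\to b_j$.
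\end{itemize}
This network is open, and it has no trap. Indeed, arrivals require $1\in S$, in which case $b_1\to0$ is an $S$-path. An $S$-path from $b_1$ can reach level $j\ge2$ only if $j\in S$, and then $b_j\to a_j\to m_j\to0$ is an $S$-path. \hfill$\Diamond$
\end{example}

\section{Tail results: the exponential decay rate}
\label{sec:rate}

The background process can produce a large value of $Q_K$ in two phases. First it stays for a long time in a set $S$, so that jobs pile up in the $S$-classes. Then it follows a trajectory that steers as many of these jobs as possible into $K$. The second phase moves a fixed fraction of the jobs however many there are, so its probability is irrelevant on the exponential scale. Our first theorem says that on this scale no other scenario does better.

The possible effects of the second phase are described by
\[
\cW=\big\{e^{t_mM(i_m)}\cdots e^{t_1M(i_1)}\one_K:\ m\ge0,\ i_1,\dots,i_m\in\cD,\ t_1,\dots,t_m\ge0\big\}\subseteq[0,1]^L .
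\]
For $w\in\cW$ and nonempty $S\subseteq\cD$, put $w^S=\sum_C(\min_{k\in C}w_k)\one_C$, where $C$ runs through the $S$-classes. For $i\in S$ let
\[
F_{S,i}(s,w,t)=\EE_i\big[e^{sY_t(w^S)};\ \tau_S>t,\ X(t)=i\big].
\]
With the convention $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:sigma}
\sigma_K=\inf\big\{s>0:\ F_{S,i}(s,w,t)>1\text{ for some }S\subseteq\cD,\ i\in S,\ w\in\cW,\ t>0\big\}.
\end{equation}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:open} we have $\sigma_K>0$, and the limit
\[
\gamma_K=-\lim_{x\to\infty}\frac1x\log\PP(Q_K\ge x)
\]
exists and equals $\log(1+\sigma_K)$. It is finite if and only if there is a trap for $K$.
\end{theorem}

For two background states the formula simplifies. Let $\Pi(i)=\lim_{t\to\infty}e^{tM(i)}$.

\begin{corollary}\label{cor:two}
If $d=2$, then $\sigma_K=\min_i q_i/\theta_i$, where $\theta_i=\sup_{w\in\cW}\lambda(i)\Pi(i)w$ and $q_i/0=\infty$.
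\end{corollary}

\begin{remark}
The basic scaling in \cite{JMDW} multiplies the arrival rates by $n$ and the rates of $J$ by $n^\alpha$. This changes neither the traps nor the set $\cW$. For $d=2$ the decay rate in the $n$-th system is therefore exactly $\log(1+n^{\alpha-1}\sigma_K)$. The threshold $\alpha=1$ of the diffusion limit thus reappears in the tail. \hfill$\Diamond$
\end{remark}

One may hope to replace the optimization over $\cW$ by a finite calculation. The next theorem shows that this is impossible. A real number is \emph{upper semicomputable} if it is the infimum of a set of rationals that some algorithm enumerates. It is \emph{computable} if some algorithm approximates it to any prescribed accuracy. We call a network \emph{rational} if all $q_{ij}$, $\lambda_k(i)$ and $\mu_{kl}(i)$ are rational.

\begin{theorem}\label{thm:comp}
For rational networks satisfying Assumption~\ref{as:open}, the following statements hold.
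\begin{enumerate}
\item[(i)] If $\gamma_K$ is finite, then it is upper semicomputable.
\item[(ii)] Every positive upper semicomputable number equals $\gamma_K$ for some such network in which $d=2$, both background rates equal $1$, the arrivals are not modulated, and $K$ is a single queue.
\item[(iii)] There is an algorithm that, given the network, decides whether the decay rate $\gamma_{\cI}$ of the total population is finite, and if so computes it to any prescribed accuracy.
\end{enumerate}
\end{theorem}

For instance, in one fixed rational network some queue has decay rate $2-\sum_{m\in\mathcal H}2^{-m}$, where $\mathcal H\subseteq\{1,2,\dots\}$ is the halting set. This number is not computable.

\section{Tail results: an iterated-logarithm gap}
\label{sec:gap}

Without a trap the tail is lighter than every exponential. Example~\ref{ex:single} suggests that it should then be of Poisson type, but the cascade network shows otherwise.

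The reason is as follows. A visit to state $j$ transfers jobs from level $j-1$ to level $j$. It also sends jobs already at level $j$ through $m_j$, where they risk being lost if the visit ends too early. To retain $y$ jobs, the visits must last a time of order $\log y$. At level $2$ this cost is paid for every bounded number of new jobs. At level $3$ it can be shared by a batch of $\log y$ jobs prepared at level $2$, and preparing the batch costs only $\log\log y$ per job. Each further level gains another logarithm.

Our second main result confirms this, and shows that no network without a trap does better. Let $\log^{[r]}$ and $\exp^{[r]}$ denote the $r$-fold iterates of $\log$ and $\exp$, with $\log^{[0]}x=\exp^{[0]}x=x$.

\begin{theorem}\label{thm:gap}
Let $d\ge1$ be the number of background states.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:open} holds and there is no trap for $K$, then there is a constant $C$, depending on the network, such that for all large $x$
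\[
\PP(Q_K\ge x)\le\exp\big(-x\log^{[d]}x+Cx\big).
\]
\item[(ii)] For the cascade network of Example~\ref{ex:cascade} and $K=\{b_d\}$,
\[
\PP(Q_K\ge x)=\exp\big(-x\log^{[d]}x+O(x)\big),\qquad x\to\infty.
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:rate} this gives a dichotomy. Either $-\log\PP(Q_K\ge x)$ is asymptotically linear in $x$, or it is at least $x\log^{[d]}x-O(x)$. We do not attempt to list all the tails that occur in the second case.

\begin{remark}
Suppose that for every single state $i$ there is an $\{i\}$-path from every queue to the exit. In each unit of time some state is occupied for a time of at least $1/d$. A job therefore leaves in each unit of time with a probability that is bounded below uniformly in $J$. Hence $\Phi$ is bounded and $\PP(Q_K\ge x)\le\exp(-x\log x+O(x))$. Heavier tails thus require a background state in which part of the network does not drain. \hfill$\Diamond$
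\end{remark}

\section{Proofs and auxiliary results}
\label{sec:proofs}

We begin with two estimates on the motion of a single job. Next we prove Theorem~\ref{thm:rate} and its corollary, then the two parts of Theorem~\ref{thm:gap}, and finally Theorem~\ref{thm:comp}. The last sentence of Theorem~\ref{thm:rate} uses Theorem~\ref{thm:gap}(i), whose proof is independent of Theorem~\ref{thm:rate}. It suffices throughout to consider integer $x$.

\subsection{Estimates for a single job}

\begin{lemma}\label{lem:forget}
There are $c_0,C_0>0$ such that $\EE[Y_\infty(\one)-Y_t(\one)]\le C_0e^{-c_0t}$ for all $t\ge0$. Moreover, there is $s_0\in(0,1)$ with $\max_i\EE_ie^{s_0Y_\infty(\one)}<\infty$.
\end{lemma}

\begin{proof}
The position of a job and the state of $J$ together form a finite Markov chain. By Assumption~\ref{as:open} and the irreducibility of $J$, the exit can be reached from each of its states. So the entries of $\EE[P(r,0)\one]$ decay exponentially in $r$, and integration gives the first claim. Since $Y_t(\one)\le\lambda^*t$, Markov's inequality yields $\PP(Y_\infty(\one)\ge\lambda^*t+1)\le C_0e^{-c_0t}$. The second claim follows, because $\PP(X(0)=i)>0$ for all $i$.
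\end{proof}

\begin{lemma}\label{lem:path}
Consider a time interval of length $H$ that contains $L$ disjoint subintervals, in each of which $J$ spends a time of at least $\eta$ in every state of $S$. Suppose that there is an $S$-path from $k$ to $l\in\{0,\dots,L\}$. Then, given $J$, a job that starts the interval at $k$ ends it at $l$ with probability at least
\[
e^{-\mu^*H}\min\{1,\mu_*\eta\}^L .
\]
\end{lemma}

\begin{proof}
Take a shortest such path $k_0,\dots,k_r$, so that $r\le L$. Let $I_1,\dots,I_r$ be the first $r$ subintervals. The job makes the step $k_{h-1}\to k_h$ during $I_h$ for each $h$, and no other step, with probability at least
\[
e^{-\mu^*H}\prod_{h=1}^r\int_{I_h}\mu_{k_{h-1}k_h}(J(t))\,\dd t\ \ge\ e^{-\mu^*H}(\mu_*\eta)^r.\qedhere
\]
\end{proof}

We also use repeatedly that jobs cannot leave an $S$-class while the background process is in $S$. This gives
\begin{equation}\label{eq:sub}
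P(t,0)\,w^S\ge w^S\qquad\text{on }\{\tau_S>t\}.
\end{equation}

\subsection{Proof of the formula for the decay rate}
\label{sec:proofrate}

Write $\sigma=\sigma_K$. In the first four steps we prove that
\begin{equation}\label{eq:phitail}
\lim_{y\to\infty}\frac1y\log\PP(\Phi\ge y)=-\sigma .
\end{equation}
The fifth step deduces Theorem~\ref{thm:rate}.

\emph{Step 1.} We start with the lower bound. Suppose that $F_{S,i}(s,w,t)>1$. Put $E=\{\tau_S>t,\,X(t)=i\}$ and $\xi=Y_t(w^S)$. Since $\PP_i(E)\le1$, there is $s'\in[0,s)$ with $\EE_i[e^{s'\xi};E]=1$.

Cut the trajectory of $X$ into blocks of length $t$, and let $\xi_1,\xi_2,\dots$ be the values of $\xi$ on these blocks. Let $\tilde\PP$ be the law under which the blocks are independent, each with density $e^{s'\xi}1_E$ with respect to $\PP_i$. We have $\tilde\PP(\xi_1>0)>0$, because $F_{S,i}(s,w,t)>F_{S,i}(s',w,t)$. So the first index $N$ with $\xi_1+\dots+\xi_N\ge y$ is finite $\tilde\PP$-almost surely, and that sum is at most $y+\lambda^*t$. If the first $N$ blocks lie in $E$, then $Y_\infty(w^S)\ge y$ by \eqref{eq:cocycle} and \eqref{eq:sub}. Undoing the change of measure, we obtain
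\[
\PP_i\big(Y_\infty(w^S)\ge y\big)\ge\tilde\EE\,e^{-s'(\xi_1+\dots+\xi_N)}\ge e^{-s(y+\lambda^*t)}.
\]

Now let $\epsilon\in(0,1)$. The sequence of states and durations that defines $w$ can be turned into a possible trajectory of $X$ ending in $i$, by inserting arbitrarily short visits to other states. By continuity in the holding times, there is $t_0$ such that the event
\[
\{X(t_0)=i,\ P(t_0,0)\one_K\ge(1-\epsilon)w\}
\]
has positive probability. On this event $\Phi\ge(1-\epsilon)\,Y_\infty(w^S)\circ\vartheta_{t_0}$. The Markov property gives $\liminf y^{-1}\log\PP(\Phi\ge y)\ge-s/(1-\epsilon)$. Hence the lower limit is at least $-\sigma$. In view of Lemma~\ref{lem:forget}, this also shows that $\sigma\ge s_0>0$.

\emph{Step 2.} For the upper bound fix $s\in(0,\sigma)$, so that $F_{S,i}(s,w,t)\le1$ for all $S,i,w,t$. Define $Z_\emptyset=0$ and
\[
Z_S(t)=\sup_{i\in S,\,w\in\cW}\EE_i\big[e^{sY_t(w)};\ \tau_S>t\big].
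\]
The \emph{weight} of an event concerning an interval of length $t$ is the same supremum, with the expectation restricted to that event. The matrices $P(t,0)$ map $\cW$ into itself. By \eqref{eq:cocycle} and the Markov property, weights are therefore submultiplicative over consecutive intervals. In particular $\Lambda_S=\lim_tt^{-1}\log Z_S(t)$ exists. We claim that
\begin{equation}\label{eq:claim}
\Lambda_S\le0\qquad\text{for all nonempty }S\subseteq\cD .
\end{equation}
Suppose not, and let $S$ be minimal with $\Lambda:=\Lambda_S>0$.

Divide time into slots of length $T$. Call a slot \emph{full} if $X$ spends a time of at least $\eta$ in every state of $S$ during it. Let $O_j$ be the time spent in $j$ during $[0,T]$. The event that a slot is not full has weight at most
\[
\sum_{j\in S}Z_{S\setminus\{j\}}(T)+e^{s\lambda^*T}\sum_{j\in S}\max_i\PP_i(0<O_j<\eta).
\]
Put $m=L+1$ and $\epsilon=\Lambda/(2m)$. By the minimality of $S$ we can choose $T$ so large that
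\[
1+\sum_{j\in S}Z_{S\setminus\{j\}}(T)\le e^{\epsilon T},\qquad Z_S(T)\le e^{(\Lambda+\epsilon)T},\qquad me^{-\Lambda T/2}\le\tfrac12 .
\]
We then choose $\eta>0$ so small that a slot that is not full has weight at most $e^{\epsilon T}$.

Group the slots into \emph{frames} of $m$ slots, so that a frame has length $H=mT$. A frame is \emph{good} if all its slots are full. A frame that is not good has weight at most
\[
m\,e^{\epsilon T}e^{(m-1)(\Lambda+\epsilon)T}=m\,e^{-\Lambda T/2}e^{\Lambda H}\le\tfrac12e^{\Lambda H}.
\]
For fixed $R$, the event that fewer than $R$ out of $n$ consecutive frames are good thus has weight at most
\begin{equation}\label{eq:few}
a_n=\sum_{r<R}\binom nrZ_S(H)^r\big(\tfrac12e^{\Lambda H}\big)^{n-r}=O\big(n^R\,2^{-n}e^{\Lambda Hn}\big).
\end{equation}

\emph{Step 3.} We next exploit the good frames. Let $p\in(0,1)$ be the bound of Lemma~\ref{lem:path} for our $H$ and $\eta$. Fix $R\ge1$ so large that $\delta=(1-p)^R$ satisfies $\delta<\frac12$ and $4s\lambda^*\delta<\Lambda$. For large $t$ put $n=\lfloor\delta t/H\rfloor$. Let $A$ be the event that $\tau_S>t$, that at least $R$ of the first $n$ frames are good, and that at least $R$ of the next $n$ frames are good.

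Let $w\in\cW$, work on $A$, and put $u=P(nH,0)w\in\cW$. The transition matrix of a frame, restricted to an $S$-class, is stochastic. For a good frame all its entries are at least $p$, by Lemma~\ref{lem:path}. So no frame increases the oscillation of a vector over the class, and a good frame multiplies it by at most $1-p$. It follows that $0\le u-u^S\le\delta$ on the $S$-classes, while $0\le u-u^S\le1$ elsewhere.

Again by Lemma~\ref{lem:path}, every job ends a good frame in an $S$-class or at the exit with probability at least $p$. Each row of $P(2nH,nH)$ therefore puts mass at most $\delta$ on the queues outside the $S$-classes. Consequently $P(r,nH)(u-u^S)\le2\delta\one$ for all $r\ge2nH$, and on $A$
\[
Y_t(w)\le2\lambda^*nH+2\lambda^*\delta t+Y_{t-nH}(u^S)\circ\vartheta_{nH}\le4\lambda^*\delta t+Y_{t-nH}(u^S)\circ\vartheta_{nH}.
\]

If $S$ is not strongly connected, then $A$ has probability zero, because two consecutive full slots contain a passage from any state of $S$ to any other. Otherwise
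\[
c=\min_{j,j'\in S}\PP_{j'}(\tau_S>1,\,X(1)=j)>0 .
\]
For $j\in S$, $u\in\cW$ and $r\ge0$, the Markov property then gives
\[
c\,\EE_j\big[e^{sY_r(u^S)};\ \tau_S>r\big]\le F_{S,j}(s,u,r+1)\le1 .
\]
In both cases the weight of $A$ is $O(e^{4s\lambda^*\delta t})$.

\emph{Step 4.} Combining this with \eqref{eq:few}, we obtain
\[
Z_S(t)\le O\big(e^{4s\lambda^*\delta t}\big)+a_nZ_S(t-nH)+Z_S(nH)\,a_n\,Z_S(t-2nH).
\]
Taking logarithms, dividing by $t$ and letting $t\to\infty$ gives
\[
\Lambda\le\max\big\{4s\lambda^*\delta,\ \Lambda-(\delta/H)\log2\big\}<\Lambda .
\]
This contradiction proves \eqref{eq:claim}.

The case $S=\cD$ of \eqref{eq:claim} implies that $\EE e^{sY_t(\one_K)}\le e^{o(t)}$. Take $t=sy/c_0$. By Markov's inequality and Lemma~\ref{lem:forget},
\[
\PP(\Phi\ge y)\le\PP\big(Y_t(\one_K)\ge y-1\big)+\PP\big(Y_\infty(\one)-Y_t(\one)\ge1\big)\le e^{-sy+o(y)}.
\]
Letting $s\uparrow\sigma$ completes the proof of \eqref{eq:phitail}.

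\emph{Step 5.} By \eqref{eq:phitail} we have $\EE e^{s\Phi}<\infty$ for $s<\sigma$. The upper bound in \eqref{eq:mixed} then gives $\limsup x^{-1}\log\PP(Q_K\ge x)\le-\log(1+\sigma)$. If $\sigma<\infty$, the lower bound in \eqref{eq:mixed} with $y=x/(1+\sigma)$ gives
\[
\log\PP(Q_K\ge x)\ge-(1+\sigma)y+x\log(y/x)+x+o(x)=-x\log(1+\sigma)+o(x).
\]
Hence $\gamma_K=\log(1+\sigma)$.

If there is no trap, then $\gamma_K=\infty$ by Theorem~\ref{thm:gap}(i). Conversely, let $(S,C)$ be a trap and let $i\in S$. The vector $w=(e^{M(1)}\cdots e^{M(d)})^L\one_K\in\cW$ is positive at every queue from which a $\cD$-path leads to $K$. So $w^S$ is positive on the $S$-classes contained in $C$. The $S$-path in Definition~\ref{def:trap} can be extended to one of these classes.

Since $S$ is strongly connected, the following event has positive $\PP_i$-probability: $\tau_S>L+1$, $X(L+1)=i$, and $X$ spends positive time in every state of $S$ during each of the first $L+1$ unit intervals. On this event $Y_{L+1}(w^S)>0$, by Lemma~\ref{lem:path}. Hence $F_{S,i}(s,w,L+1)\to\infty$ as $s\to\infty$, and $\sigma<\infty$. This proves Theorem~\ref{thm:rate}. \qed

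\begin{proof}[Proof of Corollary~\ref{cor:two}]
Since $w^{\cD}=0$, only the singletons $S=\{i\}$ contribute to \eqref{eq:sigma}. For these,
\[
\log F_{S,i}(s,w,t)=-q_it+s\int_0^t\lambda(i)e^{rM(i)}w^S\,\dd r .
\]
By \eqref{eq:sub} the integrand increases to $\lambda(i)\Pi(i)w^S$. So $F_{S,i}(s,w,t)>1$ for some $t$ if and only if $s\,\lambda(i)\Pi(i)w^S>q_i$.

It remains to show that $\sup_{w\in\cW}\lambda(i)\Pi(i)w^S=\theta_i$. One inequality follows from $w^S\le w$. For the other, note that $u_r=e^{rM(i)}w\in\cW$ converges to $\Pi(i)w$, which is constant on each $S$-class. The columns of $\Pi(i)$ outside the $S$-classes vanish. Therefore $\Pi(i)u_r^S\to\Pi(i)^2w=\Pi(i)w$ as $r\to\infty$.
\end{proof}

\subsection{Proof of the iterated-logarithm bound}
We prove Theorem~\ref{thm:gap}(i). Identify with the exit all queues from which no $\cD$-path leads to $K$. This changes neither $Q_K$ nor the traps for $K$. If no arrivals remain, then $Q_K=0$ and there is nothing to prove. So we may assume that $K$ can be reached from every queue.

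For $S\subseteq\cD$, let $\cI_S$ be the set of queues that can be reached by an $S$-path from a queue with arrivals in some state of $S$. We use two facts about this set. First, $Y_t(v)$ depends, for $t\le\tau_S$, only on the coordinates of $v$ in $\cI_S$. Second,
\begin{equation}\label{eq:notrap}
\text{if $S$ is strongly connected, then every $k\in\cI_S$ has an $S$-path to the exit.}
\end{equation}
Otherwise $S$ and the set of queues reachable from $k$ by $S$-paths would form a trap.

Define $G_S(s)=\max_{i\in S}\EE_ie^{sY_{\tau_S}(\one)}$, where $\tau_{\cD}=\infty$. We show by induction on $r=|S|$ that there are constants $C_r\ge1$ with
\begin{equation}\label{eq:tower}
G_S(s)\le\exp^{[r]}(C_rs)\qquad\text{for all }s\ge1 .
\end{equation}
For $S=\{i\}$ we have $Y_{\tau_S}(\one)\le\int_0^\infty\lambda(i)e^{tM(i)}\one\,\dd t$, which is finite by \eqref{eq:notrap}. This settles $r=1$. Now let $|S|=r\ge2$, and let $X$ start in $S$.

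\emph{Step 1.} We cut the trajectory into \emph{rounds}. A round ends as soon as $X$ has visited all states of $S$ during that round, counting the state in which the round starts. It ends at $\tau_S$ if that comes first, and all later rounds then have length zero.

Before its end, the first round stays within $S\setminus\{j\}$ for some $j\in S$. Its length $\rho$ therefore satisfies
\[
\EE_ie^{sY_\rho(\one)}\le\sum_{j\in S}\EE_i\exp\big(sY_{\tau_{S\setminus\{j\}}}(\one)\big)\le g(s):=d\exp^{[r-1]}(C_{r-1}s),\qquad s\ge1.
\]
Let $\zeta_n$ be the end of round $2Ln$. Put $\zeta=\zeta_1$ and $\xi=Y_\zeta(\one)$. By \eqref{eq:cocycle}, monotonicity and the strong Markov property,
\begin{equation}\label{eq:xi}
\EE_ie^{sY_{\zeta_n}(\one)}\le g(s)^{2Ln},\qquad\text{and in particular}\qquad\EE_ie^{s\xi}\le g(s)^{2L}.
\end{equation}

Put $p=1$ if $\zeta=\tau_S$, and $p=1-\max_{k\in\cI_S}(P(\zeta,0)\one)_k$ otherwise, where an empty maximum is $0$. By \eqref{eq:cocycle} and the first fact about $\cI_S$,
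\begin{equation}\label{eq:perp}
Y_{\zeta_{n+1}}(\one)\le\xi+(1-p)\,Y_{\zeta_n}(\one)\circ\vartheta_\zeta .
\end{equation}

\emph{Step 2.} We show that there are $B\ge1$ and $\kappa>0$ with
\begin{equation}\label{eq:psmall}
\PP_i(p<\delta)\le B\delta^\kappa\qquad\text{for all }\delta\in(0,1),\ i\in S.
\end{equation}
Suppose that $\zeta<\tau_S$. Then $X$ has visited all of $S$ twice in succession without leaving $S$, so $S$ is strongly connected and \eqref{eq:notrap} applies. Each of the $L$ successive pairs of rounds contains a complete holding interval in every state of $S$. Let $h$ be the shortest holding time of $X$ before $\zeta$. Lemma~\ref{lem:path} gives
\[
p\ge e^{-\mu^*\zeta}\min\{1,\mu_*h\}^L .
\]

No round lasts longer than $X$ needs to visit all of $\cD$, so $\PP_i(\zeta>t)$ decays exponentially in $t$. Let $q^*=\max_jq_j$. On average at most $1+q^*t$ holding intervals begin in $[0,t]$, and each is shorter than $e^{-t}$ with conditional probability at most $q^*e^{-t}$. Thus
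\[
\PP_i(\zeta\le t,\ h<e^{-t})\le(1+q^*t)\,q^*e^{-t}.
\]
Outside an event whose probability is exponentially small in $t$, we therefore have $p\ge\min\{1,\mu_*\}^Le^{-(\mu^*+L)t}$. This is \eqref{eq:psmall}.

\emph{Step 3.} Let $H_n(u)=\max_{i\in S}\EE_ie^{uY_{\zeta_n}(\one)}$. This is finite by \eqref{eq:xi} and nondecreasing in $u$ and $n$. It converges to $G_S(u)$, because $\zeta_n\uparrow\tau_S$. Fix $s\ge1$ and set
\[
\Gamma=g(2s)^{2L},\qquad\delta=(4B\Gamma)^{-1/\kappa}.
\]
For $0<u\le s$ we have $\EE_ie^{u\xi}\le\Gamma$. The Cauchy--Schwarz inequality with \eqref{eq:xi} and \eqref{eq:psmall} gives
\[
\EE_i[e^{u\xi};\ p<\delta]\le(\Gamma B\delta^\kappa)^{1/2}=\tfrac12 .
\]
By \eqref{eq:perp} and the strong Markov property,
\[
H_n(u)\le H_{n+1}(u)\le\max_{i\in S}\EE_i\big[e^{u\xi}H_n((1-p)u)\big]\le\tfrac12H_n(u)+\Gamma H_n((1-\delta)u).
\]
Hence $H_n(u)\le2\Gamma H_n((1-\delta)u)$.

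Starting from $u=s$, we apply this inequality $\lceil\delta^{-1}\log(s/s_0)\rceil$ times, which brings the argument down to at most $s_0$. Letting $n\to\infty$ gives
\[
\log G_S(s)\le\log G_S(s_0)+\big\lceil(4B\Gamma)^{1/\kappa}\log(s/s_0)\big\rceil\log(2\Gamma).
\]
Here $G_S(s_0)<\infty$ by Lemma~\ref{lem:forget}, and $\Gamma\ge e^s$. So the right-hand side is at most a fixed power of $\Gamma$, and hence at most a fixed power of $\exp^{[r-1]}(2C_{r-1}s)$. Since $(\exp^{[r-1]}z)^c\le\exp^{[r-1]}(cz)$ for $c,z\ge1$ and $r\ge2$, this proves \eqref{eq:tower}.

\emph{Step 4.} Taking $S=\cD$ and using $\Phi\le Y_\infty(\one)$, we obtain $\log\EE e^{s\Phi}\le\exp^{[d-1]}(C_ds)$ for $s\ge1$. For large $x$ we may choose $s=(\log^{[d-1]}x)/C_d$ in \eqref{eq:mixed}. This gives
\[
\log\PP(Q_K\ge x)\le x-x\log s=-x\log^{[d]}x+(1+\log C_d)\,x,
\]
as required. \qed

\subsection{Proof of sharpness}
We prove Theorem~\ref{thm:gap}(ii). The upper bound follows from part (i), because the cascade network has no trap. For $d=1$ the variable $Q_K$ is Poisson, so let $d\ge2$. The row vector $\varphi(t)$ of conditional mean queue lengths given $J$ is nonnegative and satisfies $\varphi'=\lambda(J)+\varphi M(J)$. Moreover $\Phi=\varphi_{b_d}(0)$.

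A \emph{schedule} is a finite list of background states, consecutive ones being different, each with a prescribed duration of at least $1$. Its \emph{length} is the sum of these durations. The process $J$ \emph{follows} the schedule if it visits exactly these states in this order, and stays in each for at least the prescribed duration. The schedule \emph{delivers $y$ to $b_j$} if following it, from any nonnegative $\varphi$, results in $\varphi_{b_j}\ge y$.

We construct schedules that deliver to $b_j$, use only the states $1,\dots,j$, begin with state $1$, and end with state $j$. For $j=1$, state $1$ with duration $1$ delivers $\frac12$ to $b_1$.

Let $j\ge2$, and suppose that such a schedule $\Sigma$, of length $D$, delivers $z$ to $b_{j-1}$. Given $y>0$, put $N=\lceil2y/z\rceil$ and $T=2\log(4N)$, so that
\[
(1+T)e^{-T}\le2e^{-T/2}=\frac1{2N}.
\]
Append state $j$ with duration $T$ to $\Sigma$, and repeat the resulting list $N$ times.

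The states $1,\dots,j-1$ leave $\varphi_{a_j}+\varphi_{b_j}$ unchanged. During a stay of at least $T$ in state $j$, a job in $a_j$, $b_j$ or $b_{j-1}$ ends up in $b_j$ with probability at least $1-(1+T)e^{-T}$. The new schedule therefore delivers
\[
Nz\Big(1-\frac1{2N}\Big)^N\ge\frac{Nz}2\ge y
\]
to $b_j$. Its length is $N(D+T)$.

For $j=2$ we take $z=\frac12$ and obtain the length $D_2(y)=O(y\log y)$. For $j\ge3$ and large $y$ we take $z=\log y$. By induction the length is
\[
D_j(y)=O\Big(\frac y{\log y}\big(D_{j-1}(\log y)+\log y\big)\Big)=O\big(y\log^{[j-1]}y\big).
\]

The chain $X$ has holding rate $d-1$ and jumps uniformly to the other states. For a schedule with durations $T_1,T_2,\dots$, the probability that $J$ follows it in the period ending at time $0$ is thus at least $d^{-1}\prod_h(d-1)^{-1}e^{-(d-1)T_h}$. Since all $T_h\ge1$, we conclude that
\[
\log\PP(\Phi\ge y)\ge-O\big(y\log^{[d-1]}y\big).
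\]
Now take $y=x/\log^{[d-1]}x$ in \eqref{eq:mixed} and use $x!\le x^x$. This gives
\[
\log\PP(Q_K\ge x)\ge-x\log(x/y)-O(x)=-x\log^{[d]}x-O(x),
\]
which completes the proof. \qed

\subsection{Proof of the characterization of decay rates}
We first prove parts (i) and (iii) of Theorem~\ref{thm:comp}.

The function $F_{S,i}$ is continuous. In \eqref{eq:sigma} we may therefore restrict to rational $s$ and $t$, and to vectors $w$ defined by rational durations. For such arguments $F_{S,i}$ can be computed to any accuracy. Indeed, $X$ has rational rates. After uniformization, $F_{S,i}$ is a series, indexed by the number of jumps, of integrals of explicit smooth functions over simplices. The remainder of the series is at most $e^{s\lambda^*t}$ times a Poisson tail.

So an algorithm can enumerate the rationals $s$ for which some $F_{S,i}(s,w,t)$ exceeds $1$. Hence $\sigma_K$ and $\gamma_K=\log(1+\sigma_K)$ are upper semicomputable when finite. This is (i).

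Now let $K=\cI$. The existence of a trap is decidable, and we suppose that there is one. The supremum over $w$ in $Z_S(t)$ is attained at $w=\one$, so $Z_S(t)$ can be computed in the same way. Write $\Lambda_S(s)$ to display the dependence on $s$. We claim that
\begin{equation}\label{eq:lower}
\sigma_{\cI}=\sup\{s>0:\ \Lambda_S(s)<0\text{ for all nonempty }S\ne\cD\}.
\end{equation}
For $S\ne\cD$ the function $\Lambda_S$ is convex and negative at $0$. By \eqref{eq:claim} it is nonpositive on $(0,\sigma_{\cI})$, so it is negative there. Conversely, suppose that $s$ belongs to the set in \eqref{eq:lower}. For $S\ne\cD$, \eqref{eq:cocycle} and \eqref{eq:sub} give
\[
F_{S,i}(s,w,t)^n\le F_{S,i}(s,w,nt)\le Z_S(nt)\to0 .
\]
Also $F_{\cD,i}\le1$, because $w^{\cD}=0$. Hence $s\le\sigma_{\cI}$, which proves \eqref{eq:lower}.

By submultiplicativity, $\Lambda_S(s)<0$ if and only if $Z_S(t)<1$ for some integer $t\ge1$. So \eqref{eq:lower} lets us enumerate lower bounds converging to $\sigma_{\cI}$. Running this enumeration alongside that of the upper bounds proves (iii).

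For part (ii) we need a finite automaton whose odds of acceptance have a prescribed supremum. A \emph{test} is a probabilistic finite automaton with rational initial and transition probabilities. It reads a word $z$ over $\{\mathsf a,\mathsf b\}$, and its final state determines a verdict `yes', a verdict `no', or no verdict. The probabilities of the two verdicts are denoted by $\pyes(z)$ and $\pno(z)$. The proof of the next lemma uses the equality check of \cite{Fre,CL}.

\begin{lemma}\label{lem:test}
Let $\beta\in(1,2)$ be upper semicomputable. There is a test for which the supremum of $\pyes(z)/(\pyes(z)+\pno(z))$, taken over the words with a positive denominator, equals $1/(1+\beta)$. The empty word gives no verdict.
\end{lemma}

\begin{proof}
Let $E$ be the set of pairs $(m,n)$ of nonnegative integers with $\cosh(m\log2-n\log3)>\beta$. The left-hand side is rational, so $E$ is recursively enumerable. Since $\log2/\log3$ is irrational, the infimum of the left-hand side over $E$ equals $\beta$.

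A counter machine has a finite control and finitely many counters, initially zero. Its instructions are increments, decrements of a positive counter, and tests that a counter is zero. Such machines can simulate Turing machines \cite{Min}. So there is a nondeterministic counter machine, with two additional output instructions `up' and `down', whose accepting runs have as their numbers of ups and downs exactly the pairs in $E$.

We let the counters take arbitrary integer values and drop the positivity condition. To compensate, we replace each decrement of a counter $c$ by the following block, with $c'$ an auxiliary counter:
\begin{quote}
decrement $c$; repeat (decrement $c$, increment $c'$) any number of times; test $c=0$; repeat (decrement $c'$, increment $c$) any number of times; test $c'=0$.
\end{quote}
Both tests can be passed if and only if $c\ge1$, and the net effect is then one decrement. We also let every run end by emptying and testing all counters. Let $\cL$ be the set of instruction words along accepting paths of the finite control, whether or not their zero tests are truthful. This language is regular. For its words with truthful tests, the numbers of ups and downs range exactly over $E$.

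Let $z\in\cL$ contain $m$ ups and $n$ downs. For each zero test $e$ in $z$, let $\Delta_e$ be the net change of the tested counter since its previous test, or since the start. All tests are truthful if and only if all $\Delta_e$ vanish. Put
\[
\psi(z)=\cosh(m\log2-n\log3)\prod_e\cosh(\Delta_e\log4).
\]
Since $\cosh(\log4)>2>\beta$, we have $\inf_{z\in\cL}\psi(z)=\beta$.

Draw a uniform sign $\epsilon_0$. For each counter $c$ draw a uniform sign $\epsilon_c$, and redraw it after every test of $c$. Assign the factors $4^{\epsilon_c}$ and $4^{-\epsilon_c}$ to an increment and a decrement of $c$. Assign $2^{\epsilon_0}$ to an up, $3^{-\epsilon_0}$ to a down, and $1$ to a zero test. The expected product of the factors along $z$ is $\psi(z)$.

Our automaton checks membership of $\cL$ and starts by tossing a fair coin. On heads it survives each instruction with probability $\frac14$. On tails it stores the current signs and survives each instruction with probability $\frac14$ times its factor. If $z\in\cL$ and the automaton has survived, the verdict is `yes' on heads and `no' on tails. Otherwise there is no verdict. For $z\in\cL$ we obtain $\pyes(z)=\frac124^{-|z|}$ and $\pno(z)=\psi(z)\pyes(z)$. It remains to encode the instructions by words over $\{\mathsf a,\mathsf b\}$ of a fixed length.
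\end{proof}

We now prove part (ii). Let $\gamma>0$ be upper semicomputable, and put $\sigma=e^\gamma-1$. Choose a rational $\lambda$ with $\beta=\lambda\sigma-1\in(1,2)$. Take the test of Lemma~\ref{lem:test}, and put $\theta=1/(1+\beta)=1/(\lambda\sigma)$.

\emph{Step 1.} We construct the network. Name the two background states $0$ and $1$, and let both be left at rate $1$. Each job reads the state of $J$ at the points of its own unit-rate Poisson process. It processes the resulting bits with a finite memory, and the queues are the possible contents of that memory. Thus $M(i)=R_i-I$, where the rational substochastic matrix $R_i$ describes the effect of reading the bit $i$. The memory has two parts.

The first part is a deterministic parser. It splits the bits into maximal runs of equal bits, and a run becomes \emph{long} when its fourth bit is read. Whenever a run becomes long and the previous long run consisted of zeros, the parser emits one symbol. This symbol is determined by the string strictly between the two runs:
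\[
1100\mapsto\mathsf a,\qquad1110\mapsto\mathsf b,\qquad1010\mapsto\#,\qquad101010\mapsto\dagger .
\]
Every other string, including the empty one, gives the symbol $\bot$. This requires only finite memory. Inside a long run the parser remembers nothing but the bit of that run.

The second part consists of a label in $\{0,1\}$ and a copy of the test, which may be switched off. The symbols act on it as follows.
\begin{itemize}
\item[$\circ$] The letters $\mathsf a$ and $\mathsf b$ are fed to the test if it is on.
\item[$\circ$] The symbol $\bot$ switches the test off and erases its state.
\item[$\circ$] At $\#$, if the test is on and gives a verdict, the label is set to $1$ for `yes' and to $0$ for `no'. In every case the test is then switched on and started afresh.
\item[$\circ$] At $\dagger$ the job leaves the network.
\end{itemize}

In both background states, jobs arrive at rate $\lambda$ at the queue (long run of zeros, test off, label $0$). Let $\iota$ be the indicator row vector of this queue. Let $K$ consist of the queue (long run of ones, test off, label $1$). From every queue, reading $0000\,101010\,1111$ leads to the exit, so Assumption~\ref{as:open} holds.

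\emph{Step 2.} We show that $\iota w\le\theta$ for all $w\in\cW$. Fix the bits that a job reads, and hence the symbols. The probability $x$ of label $1$ starts at $0$. Until the job leaves, it changes only at a symbol $\#$. If the test is then on and has read $z$, the change is
\[
x\mapsto\big(1-\pyes(z)-\pno(z)\big)\,x+\pyes(z).
\]
Since $\pyes(z)\le\theta(\pyes(z)+\pno(z))$, this map preserves $[0,\theta]$. Thus $\iota R_{i_1}\cdots R_{i_m}\one_K\le\theta$ for every sequence of bits. Each $e^{tM(i)}$ is a Poisson average of powers of $R_i$, so the claim follows.

As $\Pi(i)w$ is a limit of elements of $\cW$, the numbers in Corollary~\ref{cor:two} satisfy $\theta_0,\theta_1\le\lambda\theta$.

\emph{Step 3.} We show that $\sup_{w\in\cW}\iota w=\theta$. This amounts to finding a deterministic background trajectory that takes a newly arrived job to $K$ with probability close to $\theta$. Let $\epsilon>0$. Fix a nonempty word $z$ with $\pyes(z)+\pno(z)>0$ and $\pyes(z)\ge(\theta-\epsilon)(\pyes(z)+\pno(z))$.

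The trajectory is a concatenation of \emph{signals}. A signal consists of a stay of length $T$ in state $0$, a middle part, and a stay of length $T$ in state $1$. For a small $h>0$, the middle parts are as follows.
\begin{itemize}
\item[$\circ$] For an $\mathsf a$-signal: state $1$ for a time $h$, then state $0$ for a time $1$.
\item[$\circ$] For a $\mathsf b$-signal: state $1$ for a time $1$, then state $0$ for a time $h$.
\item[$\circ$] For a $\#$-signal: the states $1,0,1,0$, each for a time $1$.
\item[$\circ$] For the final signal: nothing.
\end{itemize}
A \emph{cycle} is a $\#$-signal followed by the signals for the letters of $z$. The trajectory consists of $n$ cycles and the final signal.

For fixed $n$ and $h$, the job reads at least four bits in every stay of length $T$ with a probability that tends to $1$ as $T\to\infty$. We condition on this event. Each signal then emits at least one symbol, and its output depends only on the bits read in its middle part. These outputs are independent, and their law does not depend on $T$. No signal can emit $\dagger$. The final signal emits $\bot$ and leaves the job in $K$ exactly when its label is $1$.

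A $\#$-signal emits $\#$ if and only if exactly one bit is read in each of its four middle stays. This has probability $\kappa=e^{-4}$, and the signal then emits nothing else.

In the middle part of a letter signal the job reads $1^i0^j$, where $i$ and $j$ are independent Poisson variables. The output is $\mathsf a$ if $(i,j)=(2,2)$, it is $\mathsf b$ if $(i,j)=(3,1)$, and otherwise it consists of symbols $\bot$. For an $\mathsf a$-signal, the probabilities of $\mathsf a$ and $\mathsf b$ are of exact order $h^2$ and $h^3$. For a $\mathsf b$-signal they are of exact order $h^2$ and $h$. Let $p_h$ be the probability that no letter signal of a given cycle emits $\bot$. Then $0<p_h=O(h)$. Given this event, the letter signals spell $z$ with probability $1-O(h)$.

No verdict occurs in the first cycle, because the test starts switched off. Consider the $\#$-signal of cycle $j\ge2$. With probability $\kappa^2p_h(1-O(h))$, this signal and the previous $\#$-signal both emit $\#$, and the word between them is $z$. Any other way to obtain a verdict requires one of two events. Either the letter signals of cycle $j-1$ emit no $\bot$ but misspell $z$, or the letter signals of the cycles $j-2$ and $j-1$ all avoid $\bot$. These events have total probability $O(hp_h)+p_h^2=O(hp_h)$. So, uniformly in $j\ge2$, the verdicts `yes' and `no' occur in cycle $j$ with probabilities
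\[
\kappa^2p_h\big(\pyes(z)+O(h)\big)\qquad\text{and}\qquad\kappa^2p_h\big(\pno(z)+O(h)\big).
\]
Fix $h$ so small that, for every $j\ge2$, a verdict in cycle $j$ is `yes' with conditional probability at least $\theta-2\epsilon$.

The test restarts after a verdict, so the occurrence of later verdicts is independent of which verdict was given. We sum over the cycle of the last verdict. This shows that the final label is $1$ with probability at least $\theta-2\epsilon$ times the probability that some verdict occurs. The latter probability tends to $1$ as $n\to\infty$. Choosing first $n$ and then $T$ large, we find $w\in\cW$ with $\iota w\ge\theta-3\epsilon$.

\emph{Step 4.} A job in the arrival queue stays there when it reads a zero, so $\iota\Pi(0)=\iota$. Steps 2 and 3 give $\theta_0=\lambda\theta\ge\theta_1$. By Corollary~\ref{cor:two} we have $\sigma_K=1/(\lambda\theta)=\sigma$, and Theorem~\ref{thm:rate} yields $\gamma_K=\gamma$. This completes the proof of Theorem~\ref{thm:comp}. \qed

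\end{document}
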